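\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[height=200mm,width=135mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[A short proof of approximate controllability]
{A Short Proof of Approximate Controllability for Impulsive Non-local
Fractional Systems with Bounded Non-linearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that an impulsive non-local fractional system in a
Banach space inherits approximate controllability from its linear part.
We assume compact solution operators, a continuous and bounded non-linear
term, a completely continuous and bounded non-local term, and continuous
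impulses. The proof uses finitely many linear controls and one application
of Schauder's theorem. The result covers the controllability theorem of
Guechi, Debbouche and Torres, whose printed hypotheses we show to hold
only in the zero space. Once the hypothesis responsible for this is
removed, neither of our two boundedness assumptions can be replaced
by linear growth.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the control system
\begin{equation}
\label{sys}
\left\lbrace
\begin{array}{l}
{}^{C}D_t^q x(t)=Ax(t)+f(t,x(t),(Hx)(t))+Bu(t),
\quad t\in(0,b]\setminus\{t_1,\ldots,t_m\},\\[1mm]
x(0)+g(x)=x_0,\quad
\triangle x(t_k)=I_k(x(t_k^-))+Dv(t_k^-),\quad k=1,\ldots,m.
\end{array}
\right.
\end{equation}
Here $X$ and $U$ are Banach spaces, $x_0\in X$, $I=[0,b]$ and
$0=t_0<\cdots<t_{m+1}=b$. The derivative is that of Caputo, with $0<q<1$.
The operator $A$ is densely defined and sectorial on $X$, and
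$B,D:U\to X$ are bounded and linear. The non-linear data are
$f:I\times X\times X\to X$, the memory term
$(Hx)(t)=\int_0^t h(t,s,x(s))\,ds$, the impulses $I_k:X\to X$, and an
$X$-valued function $g$ of the whole trajectory. The controls are
$u,v\in L^2(I,U)$.

Guechi, Debbouche and Torres \cite[Theorem~2]{GDT} state that \eqref{sys}
is approximately controllable whenever its linear part is, under
hypotheses recalled in Section~\ref{sec:4}. Two points about that
statement need care. First, it assumes that the kernel $T_q(t)$ is bounded
near $t=0$, and we shall see that this forces $X=\{0\}$. Second, the last
step of its proof appeals to the boundedness of the non-linear terms,
although only linear growth is assumed. We therefore allow the true
singularity of $T_q$ and assume explicitly that the terms $f$ and $g$ are
bounded. The result is Theorem~\ref{thm:ac}. Corollary~\ref{cor} gives
both the printed theorem and its repaired form, and Example~\ref{ex}
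shows that the repaired form is false without boundedness.

The usual approach to such results goes back to Bashirov and Mahmudov
\cite{BM,Mah}. One builds a control from the regularized inverse
$(\lambda+\Psi)^{-1}$ of the controllability Gramian, solves a fixed point
problem for each $\lambda>0$, and lets $\lambda\to0^+$, generally along a
weakly convergent sequence of non-linear terms. Impulsive systems are
treated in this way in \cite{AMD,AM,GDT,MA}. Outside Hilbert spaces the
method calls for a duality mapping and geometric conditions on $X$;
see \cite{JAM} for a recent instance.

We use compactness before the fixed point argument. On each interval
between impulses, the points at which the state could arrive without
control on that interval lie in one compact set. Finitely many linear
controls therefore suffice to move all of them close to the target, and
a single fixed point is the required trajectory. No Gramian, adjoint,
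duality mapping, contraction estimate or limit of solutions is involved.
The argument works in every Banach space and for every $q\in(0,1)$.
It needs no Lipschitz or smallness condition, no growth or compactness
condition on the impulses, and no impulsive control $v$.

The closest earlier work in method is that of Seidman \cite{Sei} and of
Naito and Seidman \cite{NS}, who compare non-linear and linear reachable
sets of first-order equations. The idea of correcting a compact set of
perturbations with linear controls belongs to that line of work; see also
\cite{LMS} for an abstract Hilbert space version. Formula \eqref{glue}
is the classical Schauder projection. Our contribution to the proof is
the recursion \eqref{p}--\eqref{xi}, which handles the non-local condition
and all the impulses at once, without estimates.

Section~\ref{sec:2} collects the linear facts. Section~\ref{sec:3} solves
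\eqref{sys} under continuous feedbacks. In Section~\ref{sec:4} we choose
the feedbacks and deduce the theorem of \cite{GDT}. Section~\ref{sec:5}
contains the counterexamples. The proof proper consists of
Lemma~\ref{lem:V} and Theorems~\ref{thm:ex} and~\ref{thm:ac}.

\section{Preliminaries}
\label{sec:2}

Put $J_k=[t_{k-1},t_k]$ for $k=1,\ldots,m+1$. We identify the space
$PC=PC(I,X)$ of piecewise continuous, left-continuous trajectories with
$\prod_k C(J_k,X)$, under the supremum norm. The $k$th component of $x$
is written $x^k$, so that $x(t_k)=x(t_k^-)=x^k(t_k)$. A map is
\emph{bounded} if its whole range is bounded. It is \emph{completely
continuous} if it is continuous and takes bounded sets to relatively
compact sets.

\begin{definition}[See \cite{GDT}]
A closed operator $A$ is \emph{sectorial} if there are $\mu\in\mathbb R$,
$\theta\in(0,\pi/2)$ and $M>0$ such that $R(z,A)=(z-A)^{-1}$ exists and
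has norm at most $M/|z-\mu|$ whenever $z=\lambda^q$ lies outside the
sector $\{\mu+\zeta:|\arg(-\zeta)|<\theta\}$.
\end{definition}

Fix $\phi\in(\pi/2,\pi)$ with $q\phi<\pi/2$. If $\omega>0$ is large, then
$\operatorname{Re}\lambda^q>2|\mu|$ on the sector
$|\arg(\lambda-\omega)|\le\phi$, and so
$\|R(\lambda^q,A)\|\le2M|\lambda|^{-q}$ there. Let $\gamma$ be the boundary
of this sector, oriented upwards. For $t>0$ the solution operators are
\[
S_q(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}\lambda^{q-1}
R(\lambda^q,A)\,d\lambda,\qquad
T_q(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}R(\lambda^q,A)\,d\lambda .
\]
It is standard that $S_q$, with $S_q(0)=\id$, is strongly continuous on
$[0,\infty)$; see \cite[Chapter~2]{Baz} or \cite[Section~2]{Pr}.
The family $T_q$ is norm continuous on $(0,\infty)$, and
\begin{equation}
\label{T}
\|T_q(t)\|\le Ce^{\omega t}t^{q-1},\qquad
\int_0^\infty e^{-\sigma t}T_q(t)\,dt=R(\sigma^q,A)\quad(\sigma>\omega).
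\end{equation}
Indeed, at $\lambda=\omega+\rho e^{\pm i\phi}$ the integrand defining
$T_q$ has norm at most $2Me^{\omega t+\rho t\cos\phi}(\rho\sin\phi)^{-q}$.
This gives the continuity and the bound, and the theorems of Fubini and
Cauchy give the transform. Density of the domain of $A$ is not used
in \eqref{T}.

For $t\in J_k$ we write
\[
(E_k\xi)(t)=S_q(t-t_{k-1})\xi,\qquad
(V_k\varphi)(t)=\int_{t_{k-1}}^tT_q(t-s)\varphi(s)\,ds,
\]
and we put $(Fx)(t)=f(t,x(t),(Hx)(t))$. The linear operators
$E_k:X\to C(J_k,X)$ and
\[
L_k:L^\infty(J_k,U)\to X,\qquad L_ku=(V_kBu)(t_k),
\]
are continuous. The range of $L_k$ consists of the states that the linear
system reaches from $0$ on $J_k$ with bounded controls.

\begin{definition}[See \cite{GDT}]
\label{def:mild}
A \emph{mild solution} of \eqref{sys} is an $x\in PC$ such that
\[
x^k=E_k\xi_k+V_k(Fx+Bu),\qquad k=1,\ldots,m+1,
\]
where $\xi_1=x_0-g(x)$ and $\xi_{k+1}=x(t_k)+I_k(x(t_k))+Dv(t_k^-)$.
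The system is \emph{approximately controllable} if, for every $x_0$ and
every $k=1,\ldots,m+1$, the values $x(t_k)$ of its mild solutions, taken
over all controls, are dense in $X$.
\end{definition}

\begin{lemma}[Schauder's theorem \cite{Sch}]
\label{lem:S}
Let $\Omega$ be a closed ball in a Banach space. Every continuous map
$\Omega\to\Omega$ with relatively compact range has a fixed point.
\end{lemma}

The next fact is also well known. We include a proof that does not use
the semigroup law, which $T_q$ lacks.

\begin{lemma}
\label{lem:V}
If $T_q(t)$ is compact for $0<t\le b$, then $V_k$ is a compact operator
from $L^\infty(J_k,X)$ to $C(J_k,X)$.
\end{lemma}

\begin{proof}
First replace $T_q$ by a kernel $\mathbf 1_{(0,a]}P$, with $P$ a compact
operator. The image of $\varphi$ is then
$t\mapsto P\int_{\max(t_{k-1},t-a)}^t\varphi(s)\,ds$.
For $\|\varphi\|_\infty\le1$, these functions are $2\|P\|$-Lipschitz and
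take values in one compact set, so the Arzel\`a--Ascoli theorem applies.
Being norm continuous and integrable on $(0,b]$, the kernel $T_q$ is an
$L^1$-limit of finite sums of such kernels. Convergence of kernels in
$L^1$ implies convergence of the operators in norm, which preserves
compactness.
\end{proof}

\section{Existence of a mild solution}
\label{sec:3}

Our hypotheses are the following.
\begin{itemize}
\item[(A$_1$)] $S_q(t)$ and $T_q(t)$ are compact for $0<t\le b$.
\item[(A$_2$)] $F:PC\to L^\infty(I,X)$ is continuous and bounded.
\item[(A$_3$)] $g:PC\to X$ is completely continuous and bounded.
\item[(A$_4$)] $I_1,\ldots,I_m$ are continuous.
\end{itemize}

\begin{remark}
Condition (A$_2$) holds if $f$ and $h$ are continuous and $f$ is bounded.
Indeed, if $x_n\to x$ in $PC$, then the values of all these functions lie
in one compact set. Uniform continuity on compact sets gives first
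$Hx_n\to Hx$ and then $Fx_n\to Fx$, uniformly on $I$.
\end{remark}

We define maps $\xi_k,p_k:PC\to X$ by recursion, starting from
$\xi_1(x)=x_0-g(x)$. Suppose that $\xi_k$ is continuous and bounded,
as $\xi_1$ is. The end point on $J_k$ in the absence of control is
\begin{equation}
\label{p}
p_k(x)=S_q(t_k-t_{k-1})\xi_k(x)+(V_kFx)(t_k).
\end{equation}
By (A$_1$), (A$_2$) and Lemma~\ref{lem:V}, the map $p_k$ is continuous and
\[
K_k=\overline{p_k(PC)}\quad\text{is compact.}
\]
Now choose any continuous map $c_k:K_k\to L^\infty(J_k,U)$, which we call
a \emph{feedback}. Put
\begin{equation}
\label{xi}
z_k(x)=p_k(x)+L_kc_k(p_k(x)),\qquad
\xi_{k+1}(x)=z_k(x)+I_k(z_k(x)),
\end{equation}
the second formula being used only for $k\le m$. Then $\xi_{k+1}$ is
continuous, and its range lies in a continuous image of $K_k$, which is
compact. In particular $\xi_{k+1}$ is bounded, and the recursion continues.

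\begin{theorem}
\label{thm:ex}
Assume {\rm(A$_1$)--(A$_4$)} and let $x_0\in X$. For any successive choice
of feedbacks $c_1,\ldots,c_{m+1}$, system \eqref{sys} has a mild solution
$x$ with $v=0$ and $u|_{J_k}=c_k(p_k(x))$. It satisfies $x(t_k)=z_k(x)$
for all $k$.
\end{theorem}

\begin{proof}
Define a continuous map $Q:PC\to PC$ by
\[
(Qx)^k=E_k\xi_k(x)+V_k\bigl(Fx+Bc_k(p_k(x))\bigr).
\]
Since $\xi_k$, $F$ and $c_k$ are bounded, $Q$ maps all of $PC$ into a
closed ball $\Omega$. The set $\xi_k(\Omega)$ is relatively compact, by
(A$_3$) if $k=1$ and by construction if $k\ge2$. The second summand has
relatively compact range by Lemma~\ref{lem:V}. Hence $Q(\Omega)$ is
relatively compact, and Lemma~\ref{lem:S} gives $x=Qx$.
Evaluating $x^k$ at $t_k$, we get $x(t_k)=z_k(x)$. Thus
$\xi_{k+1}(x)=x(t_k)+I_k(x(t_k))$, and $x$ satisfies
Definition~\ref{def:mild}.
\end{proof}

\begin{remark}
Take the $c_k$ constant and replace $I_k$ by $I_k+Dv(t_k^-)$. This gives,
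under (A$_1$)--(A$_4$), a mild solution for every $u\in L^\infty(I,U)$ and
all prescribed values $v(t_k^-)$.
\end{remark}

\section{Approximate controllability}
\label{sec:4}

We now add approximate controllability of the linear part:
\begin{itemize}
\item[(A$_5$)] $L_k$ has dense range for $k=1,\ldots,m+1$.
\end{itemize}

\begin{theorem}
\label{thm:ac}
Assume {\rm(A$_1$)--(A$_5$)}. Given $x_0,y_1,\ldots,y_{m+1}\in X$ and
$\varepsilon>0$, there are a control $u\in L^\infty(I,U)$ and a
corresponding mild solution $x$ of \eqref{sys}, with $v=0$, such that
\[
\|x(t_k)-y_k\|<\varepsilon,\qquad k=1,\ldots,m+1.
\]
In particular, \eqref{sys} is approximately controllable.
\end{theorem}

\begin{proof}
At step $k$ of the recursion, the compact set $K_k$ is known before $c_k$
is chosen. By (A$_5$), the open balls of radius $\varepsilon$ centred at
the points $y_k-L_ku$ cover $X$. Take $u_1,\ldots,u_N$ whose balls cover
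$K_k$, and set
\begin{equation}
\label{glue}
c_k(p)=\frac{\sum_jw_j(p)u_j}{\sum_jw_j(p)},\qquad
w_j(p)=\max\{0,\ \varepsilon-\|p+L_ku_j-y_k\|\}.
\end{equation}
The denominator is positive on $K_k$, so $c_k$ is continuous. The vector
$p+L_kc_k(p)-y_k$ is a convex combination of those $p+L_ku_j-y_k$ that
have norm less than $\varepsilon$. Hence $\|z_k(x)-y_k\|<\varepsilon$ for
every $x\in PC$, and Theorem~\ref{thm:ex} supplies the solution.
\end{proof}

\begin{remark}
Conditions (A$_1$) and (A$_5$) hold, for every $q\in(0,1)$, when $A$ is
the Dirichlet Laplacian on $X=U=L^2(0,\pi)$ and $B=\id$. The first holds
because $A$ has compact resolvent. For the second, $T_q(t)$ multiplies
each eigenfunction by a scalar asymptotic to $t^{q-1}/\Gamma(q)$ as
$t\to0^+$, so each eigenfunction is in the range of $L_k$.

Apart from (A$_1$) and (A$_5$), the proofs use only that $S_q$ is strongly
continuous on $[0,b]$ and that $T_q$ is norm continuous and integrable on
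$(0,b]$. They therefore apply equally to bounded kernels, for instance
when $q=1$ and $S_q=T_q$ is a compact $C_0$-semigroup.
\end{remark}

We turn to the formulation in \cite{GDT}. Its hypotheses are, in brief:
\begin{itemize}
\item[(H$_1$)] $S_q(t)$ and $T_q(t)$ are compact, with norms at most $M$
on $I$;
\item[(H$_2$)] $f$ is continuous, compact, Lipschitz and of at most
linear growth;
\item[(H$_3$)] $g$ is completely continuous and Lipschitz;
\item[(H$_4$)] $h$ has at most linear growth;
\item[(H$_5$)] the $I_k$ are continuous, compact, Lipschitz and of at
most linear growth.
\end{itemize}
Controllability of the linear part is expressed there by
\begin{equation}
\label{R}
\lambda(\lambda+\Psi_{k,i})^{-1}\to0
\quad\text{strongly as }\lambda\to0^+,\qquad i=1,2,
\end{equation}
where
\begin{align*}
\Psi_{k,1}&=\int_{J_k}T_q(t_k-s)BB^*T_q^*(t_k-s)\,ds, &&1\le k\le m+1,\\
\Psi_{k,2}&=S_q(t_k-t_{k-1})DD^*S_q^*(t_k-t_{k-1}), &&2\le k\le m+1.
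\end{align*}
Condition \eqref{R} presupposes that the integrals converge and that the
adjoints act between $X$ and $U$, as they do in Hilbert spaces.

\begin{corollary}
\label{cor}
Assume \eqref{R} for $i=1$. Then \eqref{sys} is approximately
controllable in each of the following cases.
\begin{itemize}
\item[(a)] Conditions {\rm(H$_1$)--(H$_5$)} hold without the bound on
$T_q$ and with compactness in {\rm(H$_1$)} only for $t>0$; moreover,
$F$ is continuous and $f,g$ are bounded.
\item[(b)] Conditions {\rm(H$_1$)--(H$_5$)} hold exactly as printed
in \cite{GDT}. In this case $X=\{0\}$.
\end{itemize}
\end{corollary}

Case (b) gives \cite[Theorem~2]{GDT}, and case (a) is its non-degenerate
form. Like the boundedness, the continuity of $F$ is used in \cite{GDT}
without being listed, in the proof of Theorem~1 there.

\begin{proof}
(a) Conditions (A$_1$)--(A$_4$) are among the assumptions, so only
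(A$_5$) needs checking. For $\eta\in X$ and small $\delta>0$, the control
\[
u_\delta(s)=\mathbf 1_{[t_{k-1},t_k-\delta]}(s)\,B^*T_q^*(t_k-s)\eta
\]
is bounded, and $L_ku_\delta\to\Psi_{k,1}\eta$ as $\delta\to0^+$.
So the closure of the range of $L_k$ contains the range of $\Psi_{k,1}$.
The latter is dense, because for every $y\in X$
\[
\Psi_{k,1}(\lambda+\Psi_{k,1})^{-1}y
=y-\lambda(\lambda+\Psi_{k,1})^{-1}y\to y .
\]

(b) The bound in (H$_1$) and the estimate in \eqref{T} give
$\|T_q(t)\|\le C'e^{\omega t}$ for all $t>0$. By the transform in
\eqref{T}, every $\xi$ in the domain of $A$ satisfies
\[
\|\xi\|=\|R(\sigma^q,A)(\sigma^q\xi-A\xi)\|
\le C'\,\frac{\sigma^q\|\xi\|+\|A\xi\|}{\sigma-\omega}\to0
\qquad(\sigma\to\infty),
\]
since $q<1$. Thus the domain is $\{0\}$. As $\sigma^q-A$ maps it onto $X$,
we get $X=\{0\}$. Then $x=0$ is a mild solution for all controls, and it
reaches the only state.
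\end{proof}

\section{Sharpness}
\label{sec:5}

In Corollary~\ref{cor}(a), and hence in Theorem~\ref{thm:ac}, neither
boundedness assumption can be omitted, even in dimension two. Below we
read the Lipschitz condition in (H$_2$), printed with an equality sign,
as an inequality, and ``compact'' as compact on bounded sets.

\begin{example}
\label{ex}
Let $X=U=\mathbb C^2$, with coordinates $\pi_1,\pi_2$, and let $1/2<q<1$.
Take $h=0$, $I_k=0$, $D=\id$ and
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The matrix $A$ is self-adjoint, hence sectorial, and
\[
S_q(t)=\sum_{j\ge0}\frac{t^{qj}A^j}{\Gamma(qj+1)},\qquad
T_q(t)=\sum_{j\ge0}\frac{t^{qj+q-1}A^j}{\Gamma(qj+q)}.
\]
Choose $b$ so small that $S_q(t)$ is invertible on $I$. Then $\Psi_{k,2}$
is positive definite. The integral $\Psi_{k,1}$ converges because $q>1/2$.
It is positive definite too: if $B^*T_q^*(t)\eta=0$ for all small $t>0$,
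then $B\eta=BA\eta=0$, so $\eta=0$. Thus \eqref{R} holds for $i=1,2$.

Termwise integration of the two series shows that every mild solution
satisfies
\[
x(t)=x_0-g(x)+\frac1{\Gamma(q)}\int_0^t(t-s)^{q-1}(Ax+Fx+Bu)(s)\,ds,
\qquad t\in J_1.
\]
Writing $\ell(\varphi)=\Gamma(q)^{-1}\int_0^{t_1}(t_1-s)^{q-1}\varphi(s)\,ds$,
we obtain
\[
\pi_1x(t_1)=\pi_1x_0-\pi_1g(x)+\ell(\pi_2x+\pi_1Fx).
\]
Now make either of the following choices:
\begin{itemize}
\item[(i)] $f(t,x,y)=-Ax$ and $g=0$;
\item[(ii)] $f=0$ and $g(x)=(\ell(\pi_2x),0)$.
\end{itemize}
All the assumptions of Corollary~\ref{cor}(a) hold, except the boundedness
of $f$ in (i) and of $g$ in (ii). In both cases $\pi_1x(t_1)=\pi_1x_0$
whatever the controls, so the system is not approximately controllable.
In (ii) the Lipschitz constant of $g$ is $t_1^q/\Gamma(q+1)$, which can
be made arbitrarily small.
\end{example}

\begin{remark}
For local initial conditions, fixed point theorems can be avoided by
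steering only on a short final interval \cite{BG}. Under (A$_3$), however,
the existence of a solution already contains Brouwer's theorem. To see
this, let $X=U$ be finite-dimensional, $A=0$, $B=\id$, $f=0$, $I_k=0$,
$x_0=0$ and $g(x)=-G(x(0))$, with $G:X\to X$ continuous and bounded.
Then $x(0)=G(x(0))$ for every mild solution $x$.
\end{remark}

\end{document}
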